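# Shortest Paths and Linear Optimization with Long Numbers in the Semi-Logarithmic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Mehlhorn, Orlin and Tarjan showed that if arithmetic is charged by the length of its operands, then shortest paths with sufficiently long nonnegative arc lengths can be found in the time needed to read the data. We show that, with randomization, the same is true of every polynomially solvable combinatorial problem with a linear objective. If the m weights occupy S words, then a Monte Carlo algorithm finds an optimal solution in O(S + m^κ) time. The exponent κ depends on the problem but not on the lengths of the weights. The same bound holds for finding an optimal basis of a linear program with a short constraint matrix and long costs and right-hand sides. Deterministically we obtain O(S m^ε + m^κ) for every fixed ε > 0, with κ depending also on ε.

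For directed networks with n nodes and nonnegative integer lengths, we find a shortest path tree deterministically in O(S + n log log n) time, using a polynomial range of addresses. Each arc is charged only for its own length. We do not settle whether linear time is possible for sparse networks with polynomially bounded lengths.

---

The running time of an optimization algorithm is usually the product of two quantities: the number of arithmetic operations and the cost of one operation. Scaling algorithms and strongly polynomial algorithms both have this form. In this paper we ask when the product can be replaced by a sum, in which the lengths of the numbers appear only in the time to read them.

We use the *semi-logarithmic model* of Ahuja, Mehlhorn, Orlin and Tarjan [1988]. The input contains m ≥ 2 integers, each of m^{O(1)} bits. Arithmetic and addressing with O(log m)-bit integers take constant time. A word has w = ⌈log m⌉ bits, and B = 2^w. The *length* ℓ(x) ≥ 1 of an integer x is the number of digits of |x| in base B.

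We let S be the sum and k the maximum of the lengths of the input numbers. Constants hidden by O(·) may depend on the exponent in the bound k = m^{O(1)}, but **exponents denoted κ never do**. Thus O(S + m^κ) is linear time for all inputs with S ≥ m^κ. A *Monte Carlo* algorithm always meets its time bound and errs with probability at most m^{−a}, for any constant a chosen in advance. A network has n nodes and m arcs, with n − 1 ≤ m ≤ n². Logarithms are to base 2.

For nonnegative arc lengths at most C, Ahuja et al. obtained the bound O(mk + n√(log nC)). This is O(mk) once log nC ≥ (log n)². They asked whether linear time is possible for all inputs, and whether their data structure could serve other problems.

Later work has mostly treated numbers of unit cost. Thorup [1999] gave a linear-time algorithm for undirected networks. For directed networks with one-word lengths, Thorup [2004] obtained O(m + n log log n). The sorting algorithm of Han and Thorup [2002] and the reduction of Thorup [2007] give expected time O(m√(log log n)). Duan, Mao, Shu and Yin [2026] need O(m√(log n) + √(mn log n log log n)) time with unit-cost comparisons and additions.

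Our results are listed in Table 1.

| # | Problem | Earlier or direct bound | This paper |
|---|---|---|---|
| 1. | Shortest path tree, nonnegative lengths | O(mk + n√(log nC)) | O(S + n log log n), deterministic |
| 2. | Any polynomially solvable linear 0-1 problem | k·m^{O(1)} | O(S + m^κ), Monte Carlo |
| 3. | Optimal basis of a linear program with a short matrix | k·m^{O(1)} | O(S + m^κ), Monte Carlo |
| 4. | Problems 2 and 3 | k·m^{O(1)} | O(S m^ε + m^κ), deterministic |
| 5. | T additions and sign tests, with T and all coefficients polynomially bounded | O(S + Tk) | O(S + Tm log m), Monte Carlo |

Table 1. Running times in the semi-logarithmic model.

The first line removes the dependence on the longest arc. If one arc has length m words and the others have one word, then S = O(m) but mk = m². Our heap follows Sections 4 and 5 of Ahuja et al., where a label is represented by its first digit that differs from the current minimum. The new point is that labels and carries are never written out in full. Persistent digit trees are a folklore way to handle such labels, at a polylogarithmic cost per operation. Karczmarz, Nadara and Sokołowski [2025] treat lengths that are very large powers of two.

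Lines 2 to 4 are the main results. They rest on the theorem of Frank and Tardos [1987], which replaces a weight vector by an equivalent one of bit length polynomial in m. That construction is known to need only polynomially many operations on linear forms in the original numbers; see Chen, Ma, Mao and Zhang [2026] and Lu, Xiao and Fang [2026]. Van Hoeij and Novocin [2010] feed leading bits gradually to lattice reduction, and obtain times linear in the bit length. In all these methods the length is still multiplied by a polynomial in the dimension.

We remove that factor. Our algorithm makes one pass over the digits, in blocks. In all but m blocks, its next state can be guessed from a few trailing bits and needs only to be checked. The check uses remainders modulo a random prime, in the manner of Freivalds [1977] and Karp and Rabin [1987]. Line 5 adapts the protocols for comparing sums of Nisan [1993] and Viola [2015]. We show that its factor m is nearly optimal under the online matrix-vector conjecture.

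## 1. The Sparse Redistributive Heap and Dijkstra's Algorithm

This section reduces Dijkstra's algorithm with arbitrary nonnegative integer lengths to operations on a heap with O(log m)-bit keys. The output is a shortest path tree and the order of the nodes by distance. We do not write out the distances, since they may occupy Θ(nS) words.

### 1.1. Properties of the Heap

Let x_g denote the digit of x in position g, with position 0 least significant. The heap maintains an integer μ, called the *clock*, which is initially 0.

For d > μ, let h be the highest position in which d and μ differ. The *code* of d is the list of the pairs (g, d_g) with g ≤ h and d_g ≠ 0, in decreasing order of g. Its first pair is (h, d_h), because d_h > μ_h. The *key* of d is hB + d_h. For d = μ the code is empty and the key is 0.

The heap satisfies the following properties.

**H1. Clock property.** Every temporary label is at least μ.

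**H2. Code property.** Every node with a finite temporary label stores the code of that label. The node lies in the *bucket* indexed by its key, and in an auxiliary heap under that key.

**H3. Stack property.** The nonzero digits of μ are kept as records on a stack, lowest position on top. The record for position g also holds stop(g) = (h, μ_h), where h ≥ g is the least position with μ_h ≠ B − 1.

If position g has no record, then stop(g) = (g, 0). When a digit x is pushed at position g, we have stop(g) = (g, x) if x < B − 1, and stop(g) = stop(g + 1) otherwise. A push therefore takes O(1) time. The stored value stays correct, since higher digits cannot change while the record is on the stack.

Buckets are doubly linked lists. Their headers lie in a table with m^{O(1)} addresses, which is initialized lazily (Aho, Hopcroft and Ullman [1974], Exercise 2.12).

As an example, let B = 10 and μ = 3997. Scanning arcs of lengths 2, 8 and 120 produces the entries in Figure 1.

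| label | code | key |
|---|---|---|
| 3999 | (0,9) | 9 |
| 4005 | (3,4), (0,5) | 34 |
| 4117 | (3,4), (2,1), (1,1), (0,7) | 34 |

Figure 1. Codes when the clock is 3997.

The code of the second label would have two pairs however long the run of nines were. After the first node is removed, the clock advances to 4000 and both remaining codes lose their first pair.

**Lemma 1.** *(i) Labels d ≥ μ are ordered as their codes are ordered lexicographically, a proper prefix being smaller. (ii) For c ≥ 0, the code of μ + c has at most ℓ(c) + 1 pairs and can be computed in O(ℓ(c)) time.*

**Proof.** (i) The empty code belongs to the smallest possible label. Let the codes of d and d′ begin at positions h and h′. If h < h′, then d agrees with μ in all positions from h′ upward, so d < d′. If h = h′, then d and d′ agree above h, and their codes list all their remaining nonzero digits. The lexicographic order of such lists is the numerical order.

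(ii) Let ℓ = ℓ(c). Read the lowest ℓ digits of μ from the stack and add c. If no carry enters position ℓ, the higher digits are unchanged and a scan of the ℓ digits gives the code.

Otherwise let stop(ℓ) = (h, μ_h), which is found among the top ℓ + 1 records. The sum has the digit μ_h + 1 in position h, and zeros in positions ℓ to h − 1. Its code is (h, μ_h + 1) followed by its nonzero digits below position ℓ. ❑

### 1.2. The Heap Operations

```
procedure REDISTRIBUTE;
begin
    let hB + x > 0 be the smallest key, where 0 < x < B;
    pop all records in positions at most h, and push digit x at position h;
    for each node j in bucket hB + x do
    begin
        remove the first pair from the code of j;
        decrease the key of j and move j to its new bucket;
    end;
end;

algorithm DIJKSTRA;
begin
    insert the source with the empty code;
    while the heap is not empty do
    begin
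        while the smallest key is positive do REDISTRIBUTE;
        delete a node i with key 0 and make it permanent;
        for each arc (i, j) with j not permanent do
        begin
            compute the code of μ + c_ij;
            if j has no code or the new code is smaller then
                store it, set pred(j) := i, and insert j or update its key;
        end;
    end;
end;
```

### 1.3. Accuracy and Complexity

**Theorem 1.** *Suppose that a heap of at most n keys of O(log m) bits supports insert, find-min and decrease-key in O(1) amortized time, and delete in f amortized time. Then a shortest path tree for nonnegative integer lengths can be found in O(S + nf) time, using m^{O(1)} addresses. In particular, it can be found deterministically in O(S + n log log n) time.*

**Proof.** Let μ′ be the clock after a call of REDISTRIBUTE. It agrees with μ above position h, has the digit x in position h, and has zeros below.

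A label in bucket hB + x agrees with μ′ from position h upward. It is therefore at least μ′, and the rest of its list is its new code. Any other label has a first pair (h, x′) with x′ > x, or a first pair in a position above h. It exceeds μ′ and its code is unchanged. Hence H1 to H3 are preserved.

A node with key 0 has label μ, which is minimum by H1. By Lemma 1(i), labels are updated correctly and no update increases a key. The algorithm is thus an implementation of Dijkstra's.

Comparing two codes takes time proportional to the shorter one, plus a constant. By Lemma 1(ii), scanning all arcs takes O(S) time and creates at most 2S pairs. Each node moved by REDISTRIBUTE loses a pair, and each call moves at least one node. Each pop is charged to the corresponding push. So everything except the n deletions takes O(S) time.

The deterministic heap of Thorup [2004] satisfies the hypothesis with f = O(log log n). ❑

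For very sparse networks a variant is faster. Keep one entry for each scanned arc, and never replace an entry. An entry with key 0 is discarded, after making its head permanent if necessary. The auxiliary heap holds only the keys of nonempty buckets other than bucket 0.

When a bucket splits into t buckets, the smallest of them is the smallest overall, and is processed at once without entering the heap. Consider the number of entries minus the number of nonempty buckets. It rises by at most one per scanned arc, and falls by t − 1 at a split. Hence there are at most 2m heap insertions. Han and Thorup [2002] and Thorup [2007] give a heap with expected time O(√(log log n)) per operation, so the expected total is O(S + m√(log log n)).

## 2. Shortening Long Numbers in Linear Time

The heap of Section 1 depends on the monotonicity of Dijkstra's algorithm. We now give a method that does not depend on the algorithm to be run.

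Let N ≥ 2 be an integer with log N = m^{O(1)}. Two vectors c, c̃ ∈ Z^m are *N-equivalent* if

sign(c·z) = sign(c̃·z) for every z ∈ Z^m with ‖z‖₁ < N.

We compute a short vector that is N-equivalent to c. We may assume c ≥ 0, by negating coordinates and restoring the signs at the end. Below, ‖·‖ is the maximum norm.

We use the following theorem of Lenstra, Lenstra and Lovász [1982]. *Given u ∈ Q^m and a rational 0 < η < 1, one can find in polynomial time p ∈ Z^m and an integer q such that 1 ≤ q ≤ 2^{m(m+1)/4} η^{−m} and ‖qu − p‖ ≤ η.*

### 2.1. Properties of the Sweep

Define

Q = 2^{m²}(2N)^m,  α = (2Q)^m,  H = 6NQα,  E = 1 + ⌈log H⌉.

Thus E = O(m³ + m² log N). We cut the numbers into *blocks* of D bits, starting from the low end. Here D is a multiple of wE, to be chosen later. Let c^{(t)} = ⌊c/2^{tD}⌋, taken coordinatewise. Then

c^{(t)} = 2^D c^{(t+1)} + x,

where x is the vector formed by block t of each number.

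The algorithm works in m rounds. It maintains a position t, an m × m integer matrix M and an integer vector y. We call r = Mc the *residual*; it is never computed. The following properties hold.

**P1. Prefix property.** y = Mc^{(t)}.

**P2. Progress property.** After i rounds, every row of M has 1-norm at most (2Q)^i ≤ α, and r has at most m − i nonzero entries.

**P3. Size property.** ‖y‖ ≤ 2^{D+1}H.

```
algorithm SHORTEN;
begin
    t := the number of blocks of the longest number;
    M := the identity matrix;  y := 0;
    for i := 1 to m do
    begin
        while ‖y‖ < H and t > 0 do ADVANCE;
        if y = 0 then p(i) := 0 else EXTRACT(p(i));
    end;
    return the sum of (NQ)^(m−i) p(i) over i = 1, ..., m;
end;
```

### 2.2. The ADVANCE Operation

Reading one more block x changes y to y\* = 2^D y + Mx. Computing Mx for every block would multiply S by a polynomial in m. But y\* is usually small, and a small integer is determined by its last few digits.

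For a decimal example, take the row (1, 1, −1) and the numbers

4821 5307,  1365 7748,  6187 3055.

The first blocks give the value −1, as their last digits suggest: 1 + 5 − 7 = −1. The last digits of the second blocks give 7 + 8 − 5 ≡ 0 (mod 10), so we guess that the next value is 0. It remains only to check the equation −10⁴ + 5307 + 7748 − 3055 = 0.

```
procedure ADVANCE;
begin
    t := t − 1, and let x be the vector of blocks in position t;
    let ŷ be the vector with entries in [−2^(E−1), 2^(E−1))
        that is congruent to M(x mod 2^E) modulo 2^E;
    if TEST reports that 2^D y + Mx = ŷ then y := ŷ
    else compute y := 2^D y + Mx directly;
end;
```

**Lemma 2.** *If TEST is correct, then ADVANCE preserves P1 and P3. If TEST never rejects a true equation, then there is at most one direct computation per round.*

**Proof.** With a correct test, y becomes y\*, which gives P1. On entry ‖y‖ < H, so ‖y\*‖ ≤ 2^D(H + α), which gives P3.

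Since D ≥ E, we have y\* ≡ ŷ (mod 2^E). If the equation is rejected, then y\* ≠ ŷ, so ‖y\*‖ ≥ 2^{E−1} ≥ H. The **while** loop then ends. ❑

### 2.3. The EXTRACT Operation

This is a step of the Frank–Tardos construction, applied to y in place of the residual.

```
procedure EXTRACT(p);
begin
    choose j with |y_j| = ‖y‖;
    let σ := sign(y_j), and let M_j be row j of M;
    find p and q with 1 ≤ q ≤ Q and ‖q y/|y_j| − p‖ ≤ 1/(2N);
    M := qM − σ p M_j;
    y := qy − |y_j| p;
end;
```

**Lemma 3.** *EXTRACT preserves P1 and P3, and establishes P2 for the current round. Moreover ‖p‖ ≤ Q. If r and r′ are the residuals before and after the call, then every z ∈ Z^m with ‖z‖₁ < N satisfies*

sign(r·z) = sign(p·z) if p·z ≠ 0, and sign(r·z) = sign(r′·z) otherwise.

**Proof.** The entries of y/|y_j| lie in [−1, 1] and p is integral, so ‖p‖ ≤ q ≤ Q. The largest row norm of M therefore grows by a factor of at most 2Q. The same linear map is applied to M and to y, which gives P1. The new y has norm at most |y_j|/(2N), which gives P3.

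For the values before the call, write r/2^{tD} = y + e. By P1 and P2 we have ‖e‖ ≤ α. Either t = 0 and e = 0, or |y_j| ≥ H. In both cases

‖e‖ ≤ |y_j|/(6NQ).

In particular r_j has the sign σ, and r′ = qr − |r_j|p. It follows that

‖r′‖/2^{tD} ≤ ‖qy − |y_j|p‖ + ‖qe − σe_j p‖ ≤ |y_j|/(2N) + 2Q‖e‖ ≤ 5|y_j|/(6N).

Also |r_j|/2^{tD} ≥ |y_j| − ‖e‖ ≥ 5|y_j|/6. Hence

qr = |r_j|p + r′,  with ‖r′‖ ≤ |r_j|/N.  (1)

For ‖z‖₁ < N, this gives |r′·z| < |r_j|. Since p·z is an integer, the statement about signs follows from (1).

Finally, let l be an index with r_l = 0 or l = j. By (1), r′_l is an integer multiple of |r_j| of absolute value less than |r_j|. So r′_l = 0. The residual keeps its zero entries and gains another, which completes P2. ❑

### 2.4. Accuracy and Complexity

**Theorem 2.** *Let c ∈ Z^m occupy S words, and let log N = m^{O(1)}. A Monte Carlo algorithm computes an N-equivalent vector with entries of O(m³ + m² log N) bits in O(S + (m + log N)^κ) time, where κ is an absolute constant.*

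**Proof.** Suppose first that all tests are correct. If y = 0 after a **while** loop, then t = 0 and the residual is zero. In that round P2 and the sign rule of Lemma 3 hold trivially with p(i) = 0.

By P2 the final residual is zero. For ‖z‖₁ < N, the sign of c·z is thus the sign of the first nonzero integer among p(1)·z, ..., p(m)·z, and is zero if there is none. These integers have absolute value at most NQ − 1. In the sum of the terms (NQ)^{m−i} p(i)·z, the first nonzero term therefore exceeds all later terms together in absolute value. So the output is N-equivalent to c. Its norm is at most (NQ)^m, which gives the stated bit length.

We implement TEST by checking the equation modulo one prime P, chosen uniformly from the primes up to m^γ for a constant γ. To obtain P, draw O(log² m) random integers and take the first prime among them. If there is none, take P = 2; this has polynomially small probability. Testing primality takes time polynomial in log m. We compute 2^D mod P once.

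TEST never rejects a true equation. Consider the run in which all tests are correct; it does not depend on P. By Lemma 2 it contains at most m false equations. Each has an entry in which the two sides differ by a nonzero integer of O(D) bits. Hence only O(mD) primes can make the actual run depart from the correct one. We shall have D = m^{O(1)}, so a large enough γ gives the required error probability.

Now let D = wm²E². In a call of ADVANCE, the entries of x are reduced modulo P by Horner's rule. This takes O(m) time plus O(1) time for each input word in the block. Computing ŷ and completing the test take O(m²E²) time. There are at most ⌈Sw/D⌉ calls, so their total cost, apart from direct computations, is

O(S + ⌈Sw/D⌉ m²E²) = O(S + m²E²).

There are at most m direct computations and m calls of EXTRACT. By P3, each takes time polynomial in m and D. These counts, and the bounds on the sizes of y and M, remain valid if a test errs. The theorem follows. ❑

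## 3. Combinatorial Optimization and Linear Programming

Consider a problem of the form

minimize c·x subject to x ∈ F,

where F ⊆ {0, ..., U}^m. We assume that log U and the size of the description of F are bounded by a fixed polynomial in m. We call this a *linear combinatorial problem*. Examples are weighted matching in general graphs, minimum arborescences and weighted matroid intersection.

Take U ≥ 1 and N = mU + 1. Any two points of F differ by a vector of 1-norm less than N. So N-equivalent objectives order F in the same way, including ties. We apply Theorem 2 and solve the resulting instance, whose size is a fixed polynomial in m. This gives the following result.

**Theorem 3.** *If a linear combinatorial problem is solvable in polynomial time, then a Monte Carlo algorithm finds an optimal solution in O(S + m^κ) time. Here S is the number of words of c, and κ depends only on the problem.* ■

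The reduction itself does not use polynomial solvability. For an NP-hard linear combinatorial problem, it produces an equivalent instance of size polynomial in m within the same time.

Long numbers may also appear in the constraints. Consider

minimize c·x subject to Ax = b, x ≥ 0,

where the data are integral, and A has m columns and full row rank. Let the entries of A have at most L = m^{O(1)} bits. Every subdeterminant of A is at most Δ = m!·2^{mL} in absolute value.

Fix a basis. By Cramer's rule, each basic variable multiplied by the absolute determinant of the basis is an integer linear form in b. Each reduced cost multiplied by the same number is an integer linear form in c. All these forms have 1-norm less than N = (m + 1)Δ + 1.

Apply Theorem 2 to c, and separately to b padded with zeros. The primal feasible bases and the dual feasible bases are unchanged. The program is infeasible exactly when no basis is primal feasible. A feasible program is unbounded exactly when no basis is both primal and dual feasible. It therefore suffices to solve the shortened program and find an optimal basis, which takes polynomial time (Grötschel, Lovász and Schrijver [1988]).

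**Theorem 4.** *Let A have entries of L = m^{O(1)} bits, and let b and c occupy S words. A Monte Carlo algorithm finds an optimal basis, or reports infeasibility or unboundedness, in O(S + (m + L)^κ) time, where κ is an absolute constant.* ■

The theorem gives the basis and not the values of the variables. For network problems, the flows and node potentials follow from the basis by O(m) additions and subtractions. Minimum cost flow with k-word costs, capacities and supplies can thus be solved completely in O(mk + m^κ) Monte Carlo time.

## 4. Deterministic Implementation Using Matrix Multiplication

Randomness was used only in TEST. We now replace it by rectangular matrix multiplication, using a result of Lotti and Romani [1983]. They show that the exponent of multiplying a g × g matrix by a g × g^a matrix is a + 1 + o(1) as a → ∞. Consequently, *for every δ > 0 there are integers h ≥ g ≥ 2 and a bilinear algorithm over the rationals that multiplies a g × g matrix by a g × h matrix with at most g^{1+δ}h multiplications.*

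Applied recursively to depth d, this algorithm multiplies a g^d × g^d matrix by a g^d × h^d matrix in O((g^{1+δ}h)^d) operations. After denominators are cleared, the recursion adds only O(d) bits to the operands.

Let 1 ≤ s ≤ m and d = ⌈log_g(s + 2)⌉. If K ≥ h^d, we can split K columns into groups of h^d. An (s + 2) × s matrix is then multiplied by an s × K matrix in O(s^{1+δ}K) operations.

Pad each input number to a whole number of blocks. This adds at most mD/w words. In a call of TEST, let J be the set of input numbers that have a block in the current position, and let s = |J|. The equation to be tested is

[M_J | y | ŷ] (x_J, 2^D, −1)ᵀ = 0,

where M_J consists of the columns of M indexed by J. The matrix on the left has s + 2 columns and entries of O(E) bits. Gaussian elimination finds at most s + 2 rows that span its row space, and it suffices to test these rows. The time for the elimination is a polynomial in m and E that does not depend on D.

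Cut each entry of x_J into K = D/E pieces of E bits, forming an s × K matrix X. Multiply the selected rows of M_J by X. One pass of carries along each row of the product gives the corresponding entry of M_J x_J, which we compare with the entry of ŷ − 2^D y.

An operation on O(E)-bit integers takes E(log E)^{O(1)} time with fast multiplication. Since log E and w are O(log m), the product and the comparisons take time

s^{1+δ} K E (log m)^{O(1)} = O(s(D/w) m^{2δ}).

The sum of s(D/w) over all calls is at most the padded input size.

Choose D so that K ≥ h^d for all s ≤ m, and so that D/w exceeds the time to compute ŷ and perform the elimination. Those two steps then cost O(S + D) in total. For fixed δ, this D is polynomial in m + log N. The rest of the proof of Theorem 2 is unchanged, and we take δ = ε/2.

**Theorem 5.** *For every fixed ε > 0, Theorems 2, 3 and 4 hold with deterministic algorithms when S is replaced by S m^ε and κ is allowed to depend on ε. In Theorem 3, the given polynomial-time algorithm is assumed to be deterministic.* ■

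Removing the factor m^ε from the deterministic form of Theorem 2 would derandomize a case of matrix product verification. Let A be an m × m zero-one matrix, X an m × K zero-one matrix, and Y an m × K matrix with entries in {0, ..., m}. Read the rows of X and Y as 2m integers in base B² > m, forming a vector c.

Row i of AX equals row i of Y exactly when c·(A_i, −e_i) = 0, where e_i is the i-th unit vector. These equations can be checked on any (m + 2)-equivalent vector. A deterministic version of Theorem 2 would thus decide whether AX = Y in O(mK) time when K is a large enough polynomial in m. We know of no such deterministic algorithm.

## 5. Simulating the Uniform Model of Computation

The exponent κ in Section 2 is large. A smaller additive term is available for algorithms that only add, subtract and compare.

Such an algorithm keeps numbers in registers, which initially hold c_1, ..., c_m. A *register operation* stores the sum or difference of two registers, or returns the sign of one. Every register holds z·c for some z ∈ Z^m. We assume that ‖z‖₁ ≤ N throughout and that there are T operations, where N and T are m^{O(1)}.

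We store z in place of z·c, so an addition takes O(m) time. As before, assume c ≥ 0. Let β > 2N be a constant power of B, and let P be a random prime as in Section 2.4. In O(S) time, tabulate ⌊c_i/β^t⌋ mod P for every i and every digit position t of c_i.

To find the sign of z·c, define

Y(t) = Σ_i z_i ⌊c_i/β^t⌋.

Then |z·c/β^t − Y(t)| ≤ N. Let ŷ(t) be the representative of Y(t) modulo β in [−β/2, β/2). It is computed from the digits in position t in O(m) time. Call t *quiet* if Y(t) = ŷ(t). The table lets us test this modulo P in O(m) time.

If t is not quiet, then |Y(t)| ≥ β/2 > N, so Y(t) has the sign of z·c. A position above all the digits is quiet. If position 0 is quiet, then z·c = ŷ(0).

Otherwise we bisect, always keeping a quiet upper end and a nonquiet lower end. After O(log m) tests we have a nonquiet t with t + 1 quiet. We then compute Y(t) exactly from ŷ(t + 1) and the digits in position t, and return its sign.

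The correct run contains polynomially many tests, each involving integers of m^{O(1)} bits. The error analysis of Section 2.4 therefore applies.

The factor m is close to necessary. The *online matrix-vector conjecture* of Henzinger, Krinninger, Nanongkai and Saranurak [2015] concerns an n × n Boolean matrix and n vectors presented one at a time. It states that no bounded-error algorithm returns each product before seeing the next vector in total time O(n^{3−ε}), for any ε > 0.

Given such a matrix, let b = ⌈log(n + 1)⌉. As inputs take its n columns, each read as an integer in base 2^b, and the powers 2^t for 0 ≤ t < nb. Then m = O(n log n) and S = O(n² log n).

To multiply by a vector, add the selected columns; no carry passes from one digit to the next. Then recover the bits of the sum from the top, by subtracting powers of two and testing signs. This takes O(n log n) register operations, with coefficient norms at most m. All n products take T = O(n² log n) operations. A simulation in O(S + Tm^{1−ε}) time would therefore refute the conjecture.

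**Theorem 6.** *A sequence of T = m^{O(1)} register operations with polynomially bounded coefficients can be performed online by a Monte Carlo algorithm in O(S + Tm log m) time. If the online matrix-vector conjecture holds, no online simulation achieves O(S + Tm^{1−ε}) for a fixed ε > 0.* ■

## 6. Conclusions and Research Issues

Linear time for long numbers is not special to shortest paths or to monotone heaps. With randomization, it holds for every polynomially solvable linear combinatorial problem. It also holds for finding an optimal basis of a linear program with a short matrix.

We have not answered the question of Ahuja et al. in full. Section 1 gives linear time when S ≥ n log log n, and linear expected time when S ≥ m√(log log n). Sparser networks with shorter lengths remain. Theorem 1 does support their view that polynomially bounded lengths are the hardest case: any faster heap for short keys with constant-time insert, find-min and decrease-key carries over to arbitrary lengths.

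Two further questions arise. The first is whether the factor m^ε in Theorem 5 can be removed for particular problems, such as matching in general graphs. The second is how long the numbers must be before linear time sets in. Our general method requires a large polynomial length, whereas for nonnegative shortest paths an average of √(log log n) words per arc suffices.

## REFERENCES

Aho, A. V., J. E. Hopcroft, and J. D. Ullman. 1974. *The Design and Analysis of Computer Algorithms.* Addison-Wesley.

Ahuja, R. K., K. Mehlhorn, J. B. Orlin, and R. E. Tarjan. 1988. Faster Algorithms for the Shortest Path Problem. Sloan Working Paper 2043-88, M.I.T. Revised version in *J. ACM* 37 (1990), 213–223.

Chen, L., B. Ma, Y. Mao, and G. Zhang. 2026. Approximately Counting Knapsack Solutions in Almost Linear Time. arXiv:2611.41067.

Duan, R., X. Mao, X. Shu, and L. Yin. 2026. A Faster Directed Single-Source Shortest Path Algorithm. *Proc. ICALP.* arXiv:2602.07868.

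Frank, A., and É. Tardos. 1987. An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization. *Combinatorica* 7, 49–65.

Freivalds, R. 1977. Probabilistic Machines Can Use Less Running Time. *Proc. IFIP Congress*, 839–842.

Grötschel, M., L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer.

Han, Y., and M. Thorup. 2002. Integer Sorting in O(n√(log log n)) Expected Time and Linear Space. *Proc. 43rd FOCS*, 135–144.

Henzinger, M., S. Krinninger, D. Nanongkai, and T. Saranurak. 2015. Unifying and Strengthening Hardness for Dynamic Problems via the Online Matrix-Vector Multiplication Conjecture. *Proc. 47th STOC*, 21–30.

van Hoeij, M., and A. Novocin. 2010. Gradual Sub-lattice Reduction and a New Complexity for Factoring Polynomials. arXiv:1002.0739.

Karczmarz, A., W. Nadara, and M. Sokołowski. 2025. Strongly Polynomial Parallel Work-Depth Tradeoffs for Directed SSSP. arXiv:2510.19780.

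Karp, R. M., and M. O. Rabin. 1987. Efficient Randomized Pattern-Matching Algorithms. *IBM J. Res. Dev.* 31, 249–260.

Lenstra, A. K., H. W. Lenstra, Jr., and L. Lovász. 1982. Factoring Polynomials with Rational Coefficients. *Math. Ann.* 261, 515–534.

Lotti, G., and F. Romani. 1983. On the Asymptotic Complexity of Rectangular Matrix Multiplication. *Theor. Comput. Sci.* 23, 171–185.

Lu, T., H. Xiao, and Q. Fang. 2026. A Polynomial Algorithm for Stochastic Mean-Payoff Games with a Fixed Number of Random Positions. arXiv:2611.35463.

Nisan, N. 1993. The Communication Complexity of Threshold Gates. *Combinatorics, Paul Erdős is Eighty*, Vol. 1, 301–315.

Thorup, M. 1999. Undirected Single-Source Shortest Paths with Positive Integer Weights in Linear Time. *J. ACM* 46, 362–394.

Thorup, M. 2004. Integer Priority Queues with Decrease Key in Constant Time and the Single Source Shortest Paths Problem. *J. Comput. Syst. Sci.* 69, 330–353.

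Thorup, M. 2007. Equivalence between Priority Queues and Sorting. *J. ACM* 54, Article 28.

Viola, E. 2015. The Communication Complexity of Addition. *Combinatorica* 35, 703–747.
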